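# High-Dimensional Narrow Gap $k$-Means: A Sharp Threshold for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide gaps make the optimal $k$-means clustering easy to recognize. We determine how narrow the gaps may be when the clusters are sampled from unit balls in $\mathbb R^m$. For the semidefinite relaxation of $k$-means, the critical distance between the centers is $1+\sqrt{1+2\sigma^2}+e^{-\Omega(m)}$, whatever the number of clusters, where $\sigma^2\le1/m$ is the variance of a coordinate. This proves the $2+O(1/m)$ conjecture of Li, Li, Ling, Strohmer and Wei for rotation-invariant clusters, with the sharp constant. We also show that $k$-means itself tolerates any positive gap in high dimension, and that the conjecture fails if only the covariances are controlled.

## 1 Introduction

Kleinberg [7] proved that no clustering function is at once rich, scale-invariant and consistent. Kłopotek [8] responds by restricting attention to datasets that really contain clusters. He describes datasets whose optimal $k$-means clustering is known in advance and is easy to find.

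For a partition $\Gamma=\{C_1,\dots,C_k\}$ of $N$ points of $\mathbb R^m$, with sizes $n_a$ and centroids $\mu_a$, the $k$-means quality function is
$$Q(\Gamma)=\sum_{a}\sum_{x\in C_a}\|x-\mu_a\|^2=\sum_a\frac1{2n_a}\sum_{x,y\in C_a}\|x-y\|^2 .$$
The basic condition of [8] requires points of different clusters to be more than $\sqrt{2Q(\Gamma)}$ apart. For clusters that fill unit balls, this is a gap of order $\sqrt N$. Smaller gaps are left to future work. The first question about them is how narrow a gap can be while the clusters remain optimal and can still be found and certified efficiently.

The standard certificate comes from the semidefinite program of Peng and Wei [12]:
$$\text{minimize }\ Q(X)=\tfrac12\sum_{x,y}\|x-y\|^2X_{xy}\quad\text{subject to}\quad X\succeq0,\ \ X\ge0,\ \ X\mathbf 1=\mathbf 1,\ \ \operatorname{tr}X=k. \tag{1}$$
Let $X^\Gamma$ have entries $1/n_a$ on $C_a\times C_a$ and zeros elsewhere. It is feasible and has value $Q(\Gamma)$. We say that (1) *recovers* $\Gamma$ if $X^\Gamma$ is its only minimizer. In that case $\Gamma$ is the unique $k$-means optimum.

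The standard test case is the stochastic ball model. One draws $n$ points from a rotation-invariant law in each of $k$ unit balls, whose centers have minimum distance $\Delta$. Let $\sigma^2\le 1/m$ be the largest variance of a coordinate. Our main result (Theorem 5) is that (1) recovers the clusters with probability at least $1-\delta$ whenever
$$\Delta\ \ge\ 1+\sqrt{1+2\sigma^2}+O\Big(e^{-cm}+\sqrt{\ln(5knm/\delta)/n}\Big).$$
The constants are absolute, and both $k$ and the arrangement of the balls are arbitrary. Recovery is known to fail below $1+\sqrt{1+2\sigma^2}$ [10]. For uniformly filled balls the critical gap is therefore $(1+o(1))/m$.

Section 2 reviews earlier work. Section 3 gives a deterministic criterion for recovery, and Section 4 verifies it in the ball model. Section 5 treats $k$-means without relaxation. Sections 6 and 7 contain a discussion and conclusions.

## 2 Previous Work

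Kleinberg's contradiction can be avoided by changing the output, for example to a hierarchy [9], or by restricting the input, as in [8]. The algorithm used in [8] is $k$-means++, whose worst-case ratio was recently determined by Reddy [15]. It does not certify optimality, whereas convex relaxations can.

The ball model is due to Nellore and Ward [11]. Linear relaxations in this model are studied in [2, 3, 4, 11]. For (1), the following conditions were known to suffice for large samples.

| Source | Sufficient separation |
|---|---|
| Awasthi et al. [2] | $2\sqrt2\,(1+1/\sqrt m)$ |
| Iguchi, Mixon, Peterson and Villar [5] | $2+k^2/m$ |
| Li, Li, Ling, Strohmer and Wei [10] | $2+O(\sqrt{k/m})$ |

Awasthi et al. conjectured that $\Delta>2$ is enough. Li et al. refuted this with the lower bound $1+\sqrt{1+2\sigma^2}$, and conjectured that $2+O(1/m)$ suffices. To our knowledge, no bound below $2\sqrt2$ was known to hold for all $k$.

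The form of our dual certificate is the usual one [2, 5, 10], and Theorem 2 is the necessary condition of [10]. The new step is the choice of the blocks between clusters. In [5] they have rank one, which leaves an error that accumulates over pairs of clusters. We start from blocks that leave no error but have a few negative entries. We repair these entries by a variant of the rounding of transport plans of Altschuler, Weed and Rigollet [1], and control the total repair by bounds on spherical codes [6, 14]. Section 5 uses the price argument from linear programming duality for facility location, which is applied to ball models in [2, 4, 11].

## 3 Spectral Cluster Separation

Fix a partition $\Gamma$ with $k\ge2$. For $x\in C_a$ write $\bar x=x-\mu_a$. Let $G_a$ be the Gram matrix of the vectors $\bar x$, $x\in C_a$, and put $\lambda=\max_a\|G_a\|$. Matrix norms are operator norms.

For a real number $z$ and for $x\in C_a$, $y\in C_b$ (possibly $a=b$), define
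$$W(x,y)=\|x-y\|^2-\|\bar x\|^2-\|\bar y\|^2-t_{ab}+2z\,[x=y],\qquad t_{ab}=z\Big(\frac1{n_a}+\frac1{n_b}\Big).$$
The constraints $X\mathbf 1=\mathbf 1$ and $\operatorname{tr}X=k$ give, for every feasible $X$,
$$\langle W,X\rangle=2Q(X)-2Q(\Gamma). \tag{2}$$
The diagonal blocks of $W$ are
$$W_{aa}=2z\,(I-\mathbf 1\mathbf 1^T/n_a)-2G_a,\qquad\text{where } G_a\mathbf 1=0. \tag{3}$$
Let $M$ be $W$ with its diagonal blocks set to zero. For $x\in C_a$ and $b\ne a$,
$$\frac1{n_b}\sum_{y\in C_b}M(x,y)=u_b(x):=\|x-\mu_b\|^2-\|x-\mu_a\|^2-t_{ab}. \tag{4}$$

Split $M=M_+-M_-$ into its entrywise positive and negative parts. If all $u_b(x)$ are positive, put
$$p_b(x)=\frac{\sum_{y\in C_b}M_-(x,y)}{\sum_{y\in C_b}M_+(x,y)}\in[0,1),\qquad L(x,y)=p_b(x)M_+(x,y)\quad(x\notin C_b,\ y\in C_b),$$
with $L=0$ on the diagonal blocks. The matrices $L$ and $M_-$ have the same row sums. Let $\nu$ be the largest of them, and let $\ell$ be the largest column sum of $L$.

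**Definition 1.** The partition $\Gamma$ is *spectrally separated* if, for some $z$, all $u_b(x)$ are positive and
$$\|M_-\|+2\sqrt{\nu\ell}+\ell<2(z-\lambda). \tag{5}$$

This includes the variational separation of [8]. There all $n_a\ge2$, and squared distances between clusters exceed $2Q(\Gamma)$. Both $\lambda$ and $\|\bar x\|^2+\|\bar y\|^2$ are at most $Q(\Gamma)$. So for $z$ slightly above $Q(\Gamma)$, all entries of $M$ between clusters are positive.

**Theorem 1.** *If $\Gamma$ is spectrally separated, then (1) recovers $\Gamma$.*

*Proof.* We replace $M$ by a nonnegative symmetric matrix with the same row sums in every block. All matrices in this construction vanish on the diagonal blocks. For $x\in C_a$, $y\in C_b$, $a\ne b$, let
$$B^0(x,y)=(1-p_b(x))(1-p_a(y))M_+(x,y).$$
By the definition of $p_b(x)$, the amount missing from row $x$ of this block is
$$d_b(x):=\sum_{y\in C_b}(M-B^0)(x,y)=(1-p_b(x))\sum_{y\in C_b}L(y,x)\ \ge0 .$$
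The sums $\sum_{x\in C_a}d_b(x)$ and $\sum_{y\in C_b}d_a(y)$ have a common value $T_{ab}$, because $M-B^0$ is symmetric. Put $R(x,y)=d_b(x)d_a(y)/T_{ab}$, or $0$ if $T_{ab}=0$. Then $B=B^0+R$ is symmetric and nonnegative, and every block of $E=M-B$ has zero row sums.

We have $E=-M_-+(M_+-B^0)-R$, and $0\le M_+-B^0\le L+L^T$ entrywise. By Schur's test, the norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum. Thus $\|L\|\le\sqrt{\nu\ell}$. The row sums of $R$ are $\sum_bd_b(x)\le\ell$, so $\|R\|\le\ell$. Hence (5) gives $\|E\|<2(z-\lambda)$.

Let $P$ be the orthogonal projection $I-X^\Gamma$. Since $EX^\Gamma=0$, we have $E=PEP\succeq-\|E\|P$. By (3), $W-M\succeq2(z-\lambda)P$. Now (2) yields
$$2Q(X)-2Q(\Gamma)\ \ge\ \big(2(z-\lambda)-\|E\|\big)\langle P,X\rangle+\langle B,X\rangle\ \ge\ 0 .$$
If $Q(X)=Q(\Gamma)$, then $\langle P,X\rangle=0$, so the range of $X$ lies in the $k$-dimensional range of $X^\Gamma$. The matrix $X$ is stochastic, so its eigenvalues are at most $1$. Its trace is $k$, and therefore $X=X^\Gamma$. ∎

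Ignoring the left side of (5) would allow $z$ to approach $\lambda$. The resulting condition is necessary. We include a proof for completeness.

**Theorem 2** (Li et al. [10]). *If $\lambda>0$ and $X^\Gamma$ minimizes (1), then for all $a\neq b$ and $x\in C_a$,*
$$\|x-\mu_b\|^2-\|x-\mu_a\|^2\ge\lambda\,(1/n_a+1/n_b).$$

*Proof.* Since $2\le k<N$, a positive combination of $I$ and $\mathbf 1\mathbf 1^T$ is strictly feasible. Let $D$ be the matrix of squared distances. Strong duality gives a number $z$, a vector $\psi$, and a symmetric $B\ge0$ vanishing on the diagonal blocks, such that
$$Y=D+2zI+\psi\mathbf 1^T+\mathbf 1\psi^T-B\succeq0,\qquad YX^\Gamma=0.$$
The equations $Y_{aa}\mathbf 1=0$ determine $\psi$ from $z$, so (3) shows that $Y=W-B$. Then $W_{aa}\succeq0$ gives $z\ge\lambda$, and $Y_{ab}\mathbf 1=0$ gives $u_b(x)\ge0$. ∎

## 4 Ball Cluster Separation

**Definition 2.** A *ball model* has centers $o_1,\dots,o_k\in\mathbb R^m$, where $k,m\ge2$, with distances $h_{ab}=\|o_a-o_b\|$ and $\Delta=\min_{a\ne b}h_{ab}$. The cluster $C_a$ of the planted partition $\Gamma$ consists of $n_a$ points $x=o_a+r_x$. All offsets $r_x$ are independent. Those of $C_a$ have a law $\mathcal D_a$ with mean zero, supported in the closed unit ball. The covariance of $\mathcal D_a$ has largest eigenvalue $\sigma_a^2$, and $\sigma=\max_a\sigma_a$. The model is *standard* if the $n_a$ are equal and every $\mathcal D_a$ is rotation-invariant.

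We write $\Pr_a$ and $\mathbb E_a$ for a random point $x=o_a+r$ of cluster $a$.

**Definition 3.** The model is *$K$-round* if, for all $a$, all unit vectors $v$ and all $0<t\le1$,
$$\Pr\nolimits_a[\langle r,v\rangle\ge t]\le K(1-t^2)^{(m-1)/2}. \tag{6}$$

Rotation-invariant laws are $1$-round. It suffices to check this on the unit sphere, where $\langle r,v\rangle$ has density proportional to $(1-s^2)^{(m-3)/2}$. In the integral over $[t,1]$, substitute $1-s^2=(1-t^2)(1-w^2)$ and use $ds=(1-t^2)(w/s)\,dw\le(1-t^2)\,dw$.

A ball may have exponentially many near neighbors, so (6) has to be weighed against a packing bound. Fix $0<\phi<\pi/2$. As $m\to\infty$, the number of unit vectors in $\mathbb R^{m+1}$ with pairwise angles at least $\phi$ is at most

- $(1-\cos\phi)^{-m/2}e^{o(m)}$, by Rankin [14];
- $\exp\big(m[(1+s)\ln(1+s)-s\ln s]+o(m)\big)$ with $s=\frac{1-\sin\phi}{2\sin\phi}$, by Kabatiansky and Levenshtein [6].

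Define the nondecreasing, right-continuous function
$$\rho(q)=\begin{cases}1.42,&2.84\le q<3.25,\\ \max(1,q/2),&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Assume $\Delta\ge2$.*

*(a) Let $g\ge0$ be continuous on a compact interval $J\subset(0,\infty)$, with $g\rho<1$ on $J$. There are $c_g>0$ and $m_g$, depending only on $g$ and $J$, such that for all $m\ge m_g$ and $x\in\mathbb R^m$,*
$$\sum_{b:\ \|x-o_b\|^2\in J}g(\|x-o_b\|^2)^{(m-1)/2}\le e^{-c_gm}.$$

*(b) If the model is $K$-round and $m$ exceeds an absolute constant, then for all $a$ and $0\le w\le0.1$, both*
$$\sum_{b\ne a}\Pr\nolimits_a[\|x-o_b\|\le1+w]\qquad\text{and}\qquad\sum_{b\ne a}\Pr\nolimits_b[\|x-o_a\|\le1+w]$$
*are at most $K(5w)^{(m-1)/2}$.*

*Proof.* Let $\mathcal N_m(q)$ be the largest number of points with mutual distances at least $2$ in a ball of radius $\sqrt q$ in $\mathbb R^m$. We claim that
$$\limsup_{m\to\infty}\mathcal N_m(q)^{2/(m-1)}\le\rho(q). \tag{7}$$
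The map $y\mapsto(y,\sqrt{q-\|y\|^2})$ sends the ball to a sphere and does not decrease distances. For $q>2$ the images have pairwise angles at least $\phi$, where $\cos\phi=1-2/q$. Rankin's bound gives $q/2$ in (7), and monotonicity then gives $1$ for $q\le2$. For $q=3.25$ we have $\cos\phi=5/13$ and $s=1/24$. The Kabatiansky–Levenshtein exponent is then below $0.175$, and $e^{0.35}<1.42$. This proves (7).

(a) For each $q\in J$, choose $q'>q$ with $g(q)\rho(q')<1$. Then choose a relatively open neighborhood $U$ of $q$, lying below $q'$, with $\rho(q')\sup_Ug<1$. The centers with $\|x-o_b\|^2\in U$ contribute at most $\mathcal N_m(q')(\sup_Ug)^{(m-1)/2}$, which is exponentially small by (7). Finitely many such neighborhoods cover $J$.

(b) Only indices with $h_{ab}\le2.1$ contribute. By (7) there are at most $2.5^{(m-1)/2}$ of them for large $m$. Each event forces the offset to have a component of at least $1-w$ toward the other center. By (6), its probability is at most $K(2w)^{(m-1)/2}$. ∎

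We now show that the necessary condition of Theorem 2 is almost sufficient. Write $n=\max_an_a$ and $n_*=\min_an_a$.

**Theorem 4.** *There are absolute constants $c,A>0$ with the following property. Consider a $K$-round ball model with $K\le e^{cm}$. For $0<\delta<1$ put*
$$\Lambda=\ln\frac{5Nm}{\delta},\qquad\varepsilon=A\Big(e^{-cm}+\sqrt{\Lambda/n_*}\Big),\qquad Z=\max_an_a\sigma_a^2+\varepsilon n .$$
*Suppose that one of the following holds:*

*(i) $Z\le cn_*$, and $h_{ab}(h_{ab}-2)\ge Z(1/n_a+1/n_b)$ for all $a\ne b$;*

*(ii) $\Delta\ge2+\sqrt{8+2Z/n_*}$.*

*Then, with probability at least $1-\delta$, the planted partition is spectrally separated, and so (1) recovers it.*

*Proof.* We fix $c$ sufficiently small and then $A$ sufficiently large. Put $z=Z-\varepsilon n/2$ and $\xi=\sqrt{\Lambda/n_*}\le\varepsilon/A$.

*Step 1: centroids and covariances.* We have $\mathbb E\|\mu_a-o_a\|\le n_a^{-1/2}$. By the bounded differences inequality, outside an event of probability $ke^{-\Lambda}$,
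$$\eta:=\max_a\|\mu_a-o_a\|\le(1+\sqrt{2\Lambda})/\sqrt{n_*}\le3\xi .$$
The matrix Hoeffding inequality [16] says that a sum of $j$ independent, centered, symmetric $m\times m$ matrices of norm at most $1$ has an eigenvalue above $t$ with probability at most $me^{-t^2/(8j)}$. Also $\sum_{x\in C_a}\bar x\bar x^T\preceq\sum_{x\in C_a}r_xr_x^T$. So, outside an event of probability $kme^{-\Lambda}$, we have $\lambda\le\max_an_a\sigma_a^2+3\xi n$. For $A\ge12$ this gives
$$2(z-\lambda)\ge\varepsilon n/2. \tag{8}$$

Under (ii), every entry of $M$ between clusters is at least $(\Delta-2)^2-8-2z/n_*>0$, and we are done.

Assume (i) from now on. Then $\Delta>2$ and $\varepsilon\le c$. By choosing $A$ large, we may therefore assume that $m$ exceeds any given constant and that $\xi$ is below any given positive constant. Put $\gamma=1/2000$ and take $c\le\gamma/4$. Then
$$t_{ab}\le\gamma/2,\qquad4\eta+2\eta^2\le\gamma/2. \tag{9}$$

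*Step 2: the numbers $u_b(x)$ are positive.* For $x\in C_a$ and $h=h_{ab}$,
$$u_b(x)\ge(h-1-\eta)^2-(1+\eta)^2-t_{ab}=h(h-2)-2h\eta-t_{ab}.$$
For $h>4$ this is positive by (9). For $h\le4$, condition (i) makes it at least $\varepsilon-8\eta$, which is positive when $A>24$.

*Step 3: close pairs are rare.* Call points $x,y$ of different clusters *close* if
$$\|x-y\|^2<\|r_x\|^2+\|r_y\|^2+2\gamma .$$
Say that $x\notin C_b$ is *exposed to $b$* if $\|x-o_b\|\le1.1$. A ball of radius $1.1$ cannot contain three centers, because their squared distances would sum to at most $9\cdot1.21<12$. So a point is exposed to at most one cluster. Call $y$ an *ordinary neighbor* of $x$ if the two are close and $x$ is not exposed to the cluster of $y$.

Condition on $x$, and let $q=\|x-o_b\|^2>1.21$. If $y\in C_b$ is close to $x$, then
$$\Big\langle r_y,\frac{x-o_b}{\sqrt q}\Big\rangle>\frac{q-1-2\gamma}{2\sqrt q}.$$
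This is impossible for $q>9$. For $q\le9$, by (6), it has probability at most $Kg(q)^{(m-1)/2}$, where
$$g=g_0+\gamma,\qquad g_0(q)=\Big(1-\frac{(q-1)^2}{4q}\Big)_+ .$$
The function $g_0$ is nonincreasing for $q\ge1$, and
$$\frac q2\,g_0(q)=\Big(1-\frac{(q-3)^2}8\Big)_+ . \tag{10}$$
We check that $\rho g_0\le0.997$ on $J=[1.21,9]$.

- On $[1.21,2]$, it is at most $g_0(1.21)<0.991$.
- On $[2,2.84]$ and $[3.25,9]$, it is at most $0.9968$ by (10).
- On $[2.84,3.25)$, it is at most its value at $2.84$.

Hence $\rho g\le0.997+4.5\gamma<1$ on $J$, and Theorem 3(a) applies. If $c\le c_g/3$, the conditional expectation of the number of ordinary neighbors of $x$ is at most $ne^{-2cm}$.

Next apply Theorem 3(b) with $w=0.1$. For small $c$, the expected number of exposed points in $C_a$ is at most $n_ae^{-2cm}$. The expected number of points exposed to $a$ is at most $ne^{-2cm}$.

Each of these $N+2k$ counts is a sum $S$ of independent indicators, after conditioning on $x$ in the first case. Since $\mathbb Ee^S\le e^{2\mathbb ES}$, we have $\Pr[S\ge2\mathbb ES+\Lambda]\le e^{-\Lambda}$. Put $\theta=2e^{-2cm}+\xi^2$, so that $\sqrt\theta\le2\varepsilon/A\le1$. Outside an event of probability $(N+2k)e^{-\Lambda}$:

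- every point has at most $\theta n$ ordinary neighbors;
- every $C_a$ contains at most $\theta n_a$ exposed points;
- at most $\theta n$ points are exposed to any given cluster.

The total failure probability is at most $(N+3k+km)e^{-\Lambda}\le\delta$.

*Step 4: the repair is small.* Let $H$ be the adjacency matrix of the graph of close pairs. An unexposed point has degree at most $\theta n$, and an exposed point has degree at most $\theta n+n$. So all degrees are at most $2n$, and the average degree in each cluster is at most $2\theta n$.

Let $F(x,y)$ indicate that $x$ is exposed to the cluster of $y$. Its row sums are at most $n$ and its column sums are at most $\theta n$. Entrywise, $H\le H^0+F+F^T$, where $H^0$ indicates that each of the two points is an ordinary neighbor of the other. Schur's test gives
$$\|H\|\le\theta n+2\sqrt\theta\,n\le3\sqrt\theta\,n .$$

By (9), all entries of $M$ are at least $-3$. Moreover, $M(x,y)\ge\gamma$ for points of different clusters that are not close. Thus $M_-\le3H$, and
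$$\|M_-\|\le9\sqrt\theta\,n,\qquad\nu\le6n .$$

It remains to bound $\ell$. Let $f_b(x)$ be the fraction of $C_b$ that is close to $x$. Then $p_b(x)\le6f_b(x)/\gamma$. For $f_b(x)\le1/2$ this follows from the bounds on $M$ just stated, and otherwise it follows from $p_b(x)<1$.

If $x\in C_a$ and $p_b(x)>0$, then $C_a$ and $C_b$ contain a close pair. In that case $h_{ab}<3.5$, so $M_+\le5.5^2<31$ on the whole block. For $y\in C_b$ we obtain
$$\sum_xL(x,y)\le\frac{186}\gamma\sum_{x\notin C_b}f_b(x).$$
The last sum is the average degree in $C_b$. Hence $\ell\le372\,\theta n/\gamma$.

The left side of (5) is therefore at most $A_1\sqrt\theta\,n\le2A_1\varepsilon n/A$, where $A_1$ depends only on $\gamma$. For $A>4A_1$, inequality (5) follows from (8). ∎

**Theorem 5** (the threshold). *There are absolute constants $c,A'>0$ such that the following holds in every standard ball model with $n$ points per cluster. Let $\Delta_*=1+\sqrt{1+2\sigma^2}$.*

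*(a) Program (1) recovers the planted partition with probability at least $1-\delta$ if*
$$\Delta\ge\Delta_*+A'\Big(e^{-cm}+\sqrt{\ln(5knm/\delta)/n}\Big).$$

*(b) Suppose that $\Delta<\Delta_*$ and that the support of each $\mathcal D_a$ meets the unit sphere. Then, with the centers and laws fixed, the probability of recovery tends to $0$ as $n\to\infty$.*

*Proof.* (a) Apply Theorem 4 with $K=1$ and $Z/n=\sigma^2+\varepsilon$. We have $\Delta_*(\Delta_*-2)=2\sigma^2$, and $h(h-2)$ has slope at least $2$ for $h\ge2$. So if $\sigma^2+\varepsilon\le c$, then $\Delta\ge\Delta_*+\varepsilon$ implies (i).

Otherwise $1/m+\varepsilon>c$. Then either $\varepsilon>c/2$, or $m<2/c$ and $\varepsilon\ge Ae^{-2}$. In both cases $\sqrt{10+2\varepsilon}$ is at most a constant multiple of $\varepsilon$. Hence (ii) holds when $A'$ is large enough.

(b) This is the argument of [10]. Take a pair with $h_{ab}=\Delta$. Almost surely $\lambda/n\to\sigma^2$, the centroids converge to the centers, and points of $C_a$ approach $o_a+(o_b-o_a)/\Delta$. In the limit, Theorem 2 would require $\Delta(\Delta-2)\ge2\sigma^2$, which is false. ∎

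Since $\Delta_*\le2+1/m$, a separation of $2+O(1/m)$ suffices for all $k$ and $m$ once $n\ge m^2\ln(5knm/\delta)$. For rotation-invariant clusters of unequal sizes, the same two cases of Theorem 4 give $2+O(\kappa/m)$ for large samples, where $\kappa=n/n_*$.

## 5 Cluster Separation Without Relaxation

The remaining gap of about $1/m$ is needed only by the relaxation.

**Theorem 6.** *There is an absolute constant $m_0$ with the following property. Fix the centers and laws of a standard ball model with $m\ge m_0$, any $k$, and $\Delta>2$. As $n\to\infty$, the planted partition is the unique $k$-means optimum with probability tending to $1$.*

*Proof.* Let $\beta=1/20$. For a point $x$ of cluster $a$, put $w(x)=\min_{b\ne a}\|x-o_b\|-1\ge0$. By Theorem 3(b), $\Pr_a[w(x)\le0.1]\le\pi_m:=2^{-(m-1)/2}$. So there is $\beta_a\in[\beta,\beta/(1-\pi_m)]$ such that the price $\alpha(x)=\min(\beta_a,w(x))$ has $\mathbb E_a\alpha=\beta$. For $p\in\mathbb R^m$ define
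$$\Phi_a(p)=\mathbb E_a\big(\alpha(x)+\|r\|^2-\|x-p\|^2\big)_+,\qquad\Phi=\sum_a\Phi_a .$$
With $s_a=\|p-o_a\|$, the expression in parentheses equals $\alpha(x)-s_a^2+2\langle r,p-o_a\rangle$. We claim that $\Phi(p)\le\beta$, with equality only if $p$ is a center.

*Case 1: $s:=s_a\le\beta/3$ for some $a$.* For cluster $a$, the expression has mean $\beta-s^2$ and is at least $\alpha(x)-3s$. Its negative part is at most $3s$ and vanishes unless $w(x)<3s$.

For a point $x$ of another cluster, write $\|x-o_a\|=1+t$. Then $0\le\alpha(x)\le t$, and the expression is at most $t+1-(1+t-s)^2\le2s-t$. Theorem 3(b) now gives
$$\Phi(p)\le\beta-s^2+3s(15s)^{(m-1)/2}+2s(10s)^{(m-1)/2}\le\beta-s^2(1-75\cdot2^{3-m}).$$
This proves the claim in this case for large $m$.

*Case 2: all $s_a>\beta/3$.* At most one center has $s_a<0.9$. Since $\sigma^2\le1/m$, it contributes at most $\beta_a-\beta^2/9+2/\sqrt m$.

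For any other center, put $q=s_a^2$. The expression is at most $2$. It is positive only if $r$ has a component above $(q-2\beta)/(2\sqrt q)$ toward $p$. This is impossible for $q>4.2$, and otherwise has probability at most $(1.05-q/4)^{(m-1)/2}$. On $[0.81,4.2]$ we have $\rho(q)(1.05-q/4)\le0.85$. By Theorem 3(a), these centers contribute $e^{-\Omega(m)}$ in total. Hence $\Phi(p)<\beta$ for large $m$, and the claim follows.

For any nonempty set $\mathcal P$ of at most $k$ points,
$$\min_{p\in\mathcal P}\|x-p\|^2\ge\|r\|^2+\alpha(x)-\sum_{p\in\mathcal P}\big(\alpha(x)+\|r\|^2-\|x-p\|^2\big)_+ .$$
Taking expectations and summing over clusters gives
$$\sum_a\mathbb E_a\min_{p\in\mathcal P}\|x-p\|^2\ge\sum_a\mathbb E_a\|r\|^2+k\beta-\sum_{p\in\mathcal P}\Phi(p).$$
By the claim, $\{o_1,\dots,o_k\}$ is the unique minimizer of the left side.

We finish with the consistency argument of Pollard [13]. All centroids lie in a fixed compact set, on which the empirical cost divided by $n$ is uniformly Lipschitz in the $k$ centers. It therefore converges uniformly to the population cost, almost surely. So the centroids of optimal partitions converge to $\{o_1,\dots,o_k\}$. An optimal partition assigns every point to a nearest centroid. Since $\Delta>2$, it eventually equals $\Gamma$. ∎

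Li et al. also consider ball models described only by their covariances. In that generality the conjectured bound fails, and the constant $2\sqrt2$ of [2] cannot be lowered.

**Theorem 7.** *Let $\Delta_0<2\sqrt2$. For all large $m$ there is a ball model with $k=O(m)$ clusters of equal size, all covariances equal to $I/m$, and $\Delta>\Delta_0$, in which the planted partition is not $k$-means optimal, with probability tending to $1$ as $n\to\infty$.*

*Proof.* Choose $\omega\in(1,2)$ and $\zeta\in(0,1)$ with $\omega\sqrt{2-2\zeta}>\Delta_0$. Let $k=\lceil8m/(\omega(2-\omega))\rceil+2$. By (6) and a union bound, for large $m$ there are unit vectors $v_1,\dots,v_k$ with pairwise inner products below $\zeta$. Put $o_a=\omega v_a$, so that $\Delta>\Delta_0$. Let $\mathcal D_a$ be uniform on the $2m$ vectors $\pm e_i$ of an orthonormal basis containing $v_a$.

Then $Q(\Gamma)/n\to k$. Now use the centers $0,o_2,\dots,o_k$. The first cluster has expected cost at most $1+\omega^2\le5$ per point. Every other cluster has mass $1/(2m)$ at $(\omega-1)v_a$, whose cost falls by at least $1-(\omega-1)^2=\omega(2-\omega)$. So the total cost divided by $n$ tends to at most
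$$k+4-(k-1)\frac{\omega(2-\omega)}{2m}<k .\qquad∎$$

## 6 Discussion

Recovery by (1) has several of the invariances sought in [8], and (1) makes sense for any pseudo-distance. Recovery is unaffected by scaling. It survives any enlargement of distances between clusters, because this fixes $Q(X^\Gamma)$ and decreases no $Q(X)$. It also survives the step that [8] uses to return to Euclidean space: adding $\tau$ to all squared distances between distinct points adds $(N-k)\tau/2$ to every feasible value. These properties now hold for datasets whose gaps are about $1/m$ of the cluster radius. We make no claim about arbitrary shrinking inside clusters, which is the other half of Kleinberg's consistency axiom.

Identity (10) shows why independence of $k$ is delicate. For centers at distance $\sqrt3$ from a data point, the probability of a close pair cancels Rankin's bound exactly at the exponential scale. The proof succeeds because the Kabatiansky–Levenshtein bound is strictly better there.

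We have not optimized the constants, and $c$ is small. The bound $2+O(1/m)$ holds in every dimension, but the two parts of Theorem 5 meet only as $m$ grows.

## 7 Conclusions

For any number of rotation-invariant clusters of equal size in high dimension, $k$-means needs only a positive gap. Its semidefinite relaxation needs a center distance of $1+\sqrt{1+2\sigma^2}$, up to an exponentially small error. Covariance bounds alone guarantee neither.

Two questions remain open: the exact threshold in a fixed low dimension, and whether a stronger relaxation certifies the optimum for all $k$ throughout the window $2<\Delta<\Delta_*$.
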